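# A Smoothed Analysis of Active Learning and Perfect Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free active learning and perfect selective classification of general (non-homogeneous) linear classifiers in $\mathbb R^d$. The distribution is unknown and arbitrary, except that it gives no mass to any hyperplane. The target is an arbitrary linear classifier that has undergone a specific, distribution-dependent random perturbation, which changes at most a $\sigma$ fraction of its labels in expectation. We prove that, at any fixed confidence, the CAL algorithm reaches error $\varepsilon$ with $d^{O(\log d)}\big(\sigma^{-1}\log^2(e/\sigma)+\log(1/\varepsilon)\big)$ labels. We also prove that a zero-error selective classifier trained on $m$ examples rejects any fixed test point with probability at most $d^{O(\log d)}\log(e/\sigma)/(\sigma m)$. This guarantee survives any covariate shift chosen independently of the perturbation and the sample. Lower bounds in the plane show that the dependence on $\sigma$ and $\varepsilon$ is optimal up to one factor of $\log(e/\sigma)$.

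**Keywords:** active learning, selective classification, smoothed analysis, covariate shift, zone theorem, disagreement coefficient, exploration vs. exploitation

## 1. Introduction and Related Work

An *active learner* chooses which examples to have labeled, in the hope of reaching error $\varepsilon$ with about $\log(1/\varepsilon)$ labels instead of $1/\varepsilon$. A *perfect selective classifier* may abstain but may never err, and it is judged by how often it abstains. El-Yaniv and Wiener (2012) tied the two models together. They showed that a fast rejection rate for the consistent selective strategy (CSS) yields an exponential speedup for the CAL algorithm of Cohn et al. (1994). From this they obtained a bound of $O((\log m)^{d^2+1})$ label requests among $m$ examples, for all linear classifiers under a mixture of Gaussians. They also showed that a Gaussian can force CAL to request $\Omega((\log m)^{(d-1)/2})$ labels. They attributed this cost to *exploration*, the search for a small class, as opposed to *exploitation*, the refinement of a boundary already found.

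Positive results for linear classifiers have generally depended on the shape of the distribution. Wiener et al. (2015) sharpened the bound for Gaussian mixtures, and Balcan and Long (2013) treated homogeneous classifiers under log-concave distributions. Friedman (2009) obtained exponential rates under smoothness conditions, with an uncontrolled target-dependent constant. For a general density, Hanneke (2014) proved that the disagreement coefficient is $o(1/\varepsilon)$.

Some restriction is necessary. The uniform distribution on a circle already forces $\Omega(1/\varepsilon)$ labels (Dasgupta, 2005), and high dimensional Gaussians are hard for every learner with a pool of polynomial size (Diakonikolas et al., 2024). Sharma (2026) achieves logarithmic label complexity under distributions that have full support and give no mass to hyperplanes, but shows that the required amount of unlabeled data admits no uniform bound.

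We ask whether the difficulty survives a small perturbation of the *target*, in the spirit of smoothed analysis (Spielman and Teng, 2004). An adversary chooses a linear classifier and any distribution that gives no mass to hyperplanes. The classifier is then replaced by a random nearby one that disagrees with it on at most a $\sigma$ fraction of the data in expectation. The distribution is left untouched.

We show that CAL, which knows neither the distribution nor $\sigma$, then needs only
$$d^{O(\log d)}\left(\frac1\sigma\log^2\frac e\sigma+\log\frac1\varepsilon\right)$$
labels at any fixed confidence. It uses no more unlabeled data than the standard passive bound. Thus exploration is paid for once, and exploitation proceeds at a rate that depends only on the dimension.

The coverage bound behind this result holds *at every test point*. CSS therefore has zero error and rejection rate $O(1/m)$ under any fixed test distribution, even one whose support is disjoint from that of the training data. By comparison, Goldwasser et al. (2020) handle arbitrary test distributions but bound the rejection rate only on the training distribution. Balcan et al. (2023) bound it on the test distribution, in terms of a coefficient relating the two.

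The closest earlier analyses are average-case ones. Cover (1965) counted the extreme patterns of a uniformly random separable labeling. Jamieson and Nowak (2011) and Kumar et al. (2020) state $O(d\log n)$ query bounds for a uniformly random cell of an arrangement of $n$ hyperplanes (but see Remark 17). An average over all targets says little about the neighborhood of a given one. That neighborhood can have relative weight of order $\sigma^d$, so a direct transfer would put the dimension in the exponent of $1/\sigma$.

Section 2 defines the model. Section 3 contains the main argument, which reduces the coverage problem from dimension $d$ to dimension two in $O(\log d)$ steps. Section 4 derives the coverage and label complexity bounds, and Section 5 gives lower bounds. Section 6 draws consequences for the disagreement coefficient and the version space compression set size.

## 2. Active Learning, Selective Classification and Perturbed Targets

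Throughout, $d\ge2$, and $c_0,c_1,\dots$ are absolute constants. We identify $x\in\mathbb R^d$ with $(x,1)\in\mathbb R^{d+1}$. The class $\mathcal H$ consists of the classifiers $h_w(x)\triangleq\operatorname{sign}\langle w,x\rangle$ with $w\neq0$, where $\operatorname{sign}0=+1$. Instances are drawn i.i.d. from $P$ and labeled by a target $h^*\in\mathcal H$. We write $\rho(h,h')\triangleq P\{h\ne h'\}$.

### 2.1 The CAL Algorithm and CSS

Let $S_m$ be the first $m$ labeled examples. The *version space* $VS_{\mathcal H,S_m}$ is the set of hypotheses consistent with $S_m$. The *disagreement set* $DIS_m$ is the set of points on which two of these hypotheses differ.

CSS (El-Yaniv and Wiener, 2010) abstains on $DIS_m$ and predicts the unanimous label elsewhere, so it never errs. CAL requests the label of $x_{i+1}$ exactly when $x_{i+1}\in DIS_i$. Both tests are linear feasibility problems.

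Let $N_m$ be the number of labels that CAL requests among $m$ examples. Its output is consistent with all $m$ of them. It therefore has error at most $\varepsilon$ with probability at least $1-\delta$ when
$$m=\left\lceil\frac4\varepsilon\left((d+1)\ln\frac{12}\varepsilon+\ln\frac2\delta\right)\right\rceil \tag{1}$$
(see El-Yaniv and Wiener, 2012, Lemma 8).

### 2.2 Perturbed Targets

**Definition 1 (Non-degenerate distribution)** *$P$ is* non-degenerate *if it gives zero mass to every hyperplane.*

We assume this from now on. It holds for every density, and for many distributions on curves, surfaces and fractals. It implies *general position*: almost surely, among any fixed nonzero vector and any number of i.i.d. points, every $d+1$ or fewer are linearly independent.

A Euclidean perturbation of $w$ would not serve our purpose, since its effect on the labels depends on the scaling of the data. We instead use the exponential mechanism (McSherry and Talwar, 2007) for the distance $\rho$.

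**Definition 2 (Perturbed target)** *Let $\pi$ be the law of the unit vector $w$ orthogonal to $d$ independent points $Z_1,\dots,Z_d\sim P$, with its sign chosen by a fair coin. For a measurable classifier $h_0$ and $\beta\ge0$, a* $\beta$-perturbation *of $h_0$ is a target $h^*=h_w$, where $w$ has law*
$$\frac1W\,e^{-\beta\rho(h_w,h_0)}\,\pi(dw),\qquad W\triangleq\int e^{-\beta\rho(h_w,h_0)}\,\pi(dw).$$

The definition is invariant under affine changes of coordinates. Note that $W\ge e^{-\beta}$. The symbols $\Pr$ and $\mathbf E$ refer to a $\beta$-perturbation together with an independent training sequence.

### 2.3 Poisson Samples

Let the training instances arrive at the times of an independent unit-rate Poisson process, and let $S(t)$ be the set that has arrived by time $t$. This is a Poisson process with intensity $tP$.

**Lemma 3 (Mecke's formula; Last and Penrose, 2017, Theorem 4.4)** *Let $T$ be a Poisson process with intensity $tP$, and let $Y_1,\dots,Y_l\sim P$ be independent of each other and of $T$. For any measurable $f\ge0$, the expectation of $\sum_{I\subseteq T,\,|I|=l}f(I,T\setminus I)$ equals $t^l/l!$ times the expectation of $f(\{Y_1,\dots,Y_l\},T)$.*

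The perturbation can also be described by a Poisson process. Let $\Gamma$ be an independent *ghost sample* with intensity $\beta P$, and define the open convex cone
$$C\triangleq\{p\in\mathbb R^{d+1}: h_0(g)\langle p,g\rangle>0\text{ for all }g\in\Gamma\}.$$
Write $\Pr_0$ and $\mathbf E_0$ for the unweighted experiment, in which the $Z_i$ are i.i.d. and $w\sim\pi$. Then $\Pr_0\{w\in C\mid w\}=e^{-\beta\rho(h_w,h_0)}$, so conditioning on $w\in C$ produces a $\beta$-perturbation. Accordingly, for any event $\mathcal E$ concerning $w$, the $Z_i$ and the training sequence, we take
$$\Pr\{\mathcal E\}=\tfrac1W{\Pr}_0\{\mathcal E,\ w\in C\}.\tag{2}$$

**Lemma 4** *In a space of dimension $l+1\ge2$, consider a nonempty open cone defined by at least $l$ strict linear inequalities in general position. Its closure contains a* corner, *that is, a unit vector at which exactly $l$ of the inequalities become equalities.*

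**Proof** If there are exactly $l$ inequalities, take a vector in their common kernel. Otherwise the closure is a pointed cone, and we take an extreme ray. ■

**Lemma 5 (Size of the perturbation)** *Let $h_0\in\mathcal H$, $\sigma\in(0,1]$ and $\beta=\frac{4d}\sigma\ln\frac e\sigma$. Then $\mathbf E\,\rho(h^*,h_0)\le\sigma$.*

**Proof** Since $h_0$ is linear, $C$ is almost surely nonempty. By Lemma 4 it has a corner whenever $|\Gamma|\ge d$. As $\beta\ge4d$, Chebyshev's inequality shows that this happens with probability at least $1/2$. By Lemma 3 the expected number of corners is $2W\beta^d/d!$. Hence $1/W\le4\beta^d/d!\le(2e\beta/d)^d$.

We have $\mathbf E\,e^{\beta\rho(h^*,h_0)}=1/W$, so Jensen's inequality gives
$$\mathbf E\,\rho(h^*,h_0)\le\frac d\beta\ln\frac{2e\beta}d\le\sigma. \qquad ■$$

## 3. From Dimension $d$ to Dimension Two

The hyperplanes $z^\perp$, $z\in S(t)$, cut $\mathbb R^{d+1}$ into open convex cones, which we call the *cells* of $S(t)$. Let $V(t)$ be the cell that contains $w$. If $S(t)$ is empty then $V(t)=\mathbb R^{d+1}$.

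Fix a test point $x$. If CSS trained on $S(t)$ rejects $x$, then the closure of $V(t)$ contains a nonzero vector orthogonal to $x$. By general position, that vector can be moved within $x^\perp$ into $V(t)$. So we must bound the probability that $V(t)$ meets $x^\perp$. We refine this event by asking that the new separator still pass through most of the points $Z_i$.

**Definition 6 (Free set)** *A set $D\subseteq[d]$ is* free at time $t$ *if some $p\in V(t)$ is orthogonal to $x$ and to every $Z_i$ with $i\notin D$. Such a $p$ is a* witness. *Let $u_k(t)$ be the probability that some set of size $k$ is free at time $t$.*

Supersets of free sets are free, and the rejection probability is at most $u_d(t)$.

Section 4.2 needs a restricted version of $u_k$. Fix $t_0\ge0$ and $\mu\in(0,1]$. Call a cell $\Omega$ of $S(t_0)$ *good* if $P\{z:z^\perp\text{ meets }\Omega\}\le\mu$. Cells at later times are good if they lie in a good cell. For $t\ge t_0$, let $u_k^*(t)$ be the probability that $V(t_0)$ is good and some set of size $k$ is free at time $t$. The choice $t_0=0$, $\mu=1$ gives $u_k^*=u_k$.

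We will show that a free set can almost always be shrunk by a quarter, at the price of using a sample smaller by a factor polynomial in $d$. The exceptions are counted by the next lemma. Its proof combines the triangular cone functions of Varchenko and Gelfand (1987) with the degree reduction in Smolensky's (1997) proof of Sauer's lemma.

**Lemma 7** *Let $E\subseteq\mathbb R^{d+1}$ be a subspace of dimension $j+1$, let $R\subseteq\mathbb R^{d+1}$ be convex, and let $a,b\in\mathbb R^{d+1}$. Let $T$ be a finite set of vectors that are in general position as functionals on $E$. Let $\mathcal W$ be a set of unit vectors $w\in E$ with $\langle w,b\rangle>0$, and put $H(w)\triangleq\langle w,a\rangle/\langle w,b\rangle$. Suppose that each $w\in\mathcal W$ is orthogonal to a set $T_w\subseteq T$ of size $j$, and that:*

*(a) as functionals on $E$, $\;a-H(w)b=\sum_{z\in T_w}\lambda_{w,z}\,z$;*

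*(b) some $p_w\in R$ has $\lambda_{w,z}\langle p_w,z\rangle>0$ for all $z\in T_w$, and $\langle p_w,z\rangle\langle w,z\rangle>0$ for all $z\in T\setminus T_w$;*

*(c) $R\cap I^\perp=\emptyset$ for every $I\subseteq T_w$ with $|I|\ge r$.*

*Then $|\mathcal W|$ is at most the number of sets of size less than $r$ that are contained in some $T_w$.*

**Proof** On the set $R'$ of points of $R$ that are orthogonal to no member of $T$, define
$$\psi_w(p)\triangleq\prod_{z\in T_w}\mathbb I\big(\lambda_{w,z}\langle p,z\rangle>0\big),\qquad \chi_I(p)\triangleq\prod_{z\in I}\operatorname{sign}\langle p,z\rangle .$$

We first show that the $\psi_w$ are linearly independent. By (b), $p_w\in R'$ and $\psi_w(p_w)=1$. Suppose that $\psi_w(p_{w'})=1$. For each $z\in T_w$, the number $\langle w',z\rangle$ either vanishes or has the sign of $\langle p_{w'},z\rangle$. So by (a),
$$\big(H(w')-H(w)\big)\langle w',b\rangle=\sum_{z\in T_w}\lambda_{w,z}\langle w',z\rangle\ge0 .$$
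Equality forces $w'\perp T_w$, and hence $w'=w$. Thus, when $\mathcal W$ is ordered by $H$, the matrix $\psi_w(p_{w'})$ is triangular with unit diagonal.

Next, $\psi_w$ is a linear combination of the $\chi_I$ with $I\subseteq T_w$. Take such an $I$ with $|I|\ge r$. By (c), the convex set $\{(\langle p,z\rangle)_{z\in I}:p\in R\}$ misses the origin. It therefore lies in a closed halfspace through the origin, and so misses an open orthant. If this orthant has signs $(s_z)$, then
$$\prod_{z\in I}\big(1+s_z\operatorname{sign}\langle p,z\rangle\big)=0\quad\text{on }R'.$$
This expresses $\chi_I$ through the $\chi_{I'}$ with $I'\subsetneq I$. Repeating the step puts $\psi_w$ in the span of the $\chi_I$ with $I\subseteq T_w$ and $|I|<r$. Comparing dimensions completes the proof. ■

To arrange condition (b) we split a free set into an ascending and a descending part, as in Seidel's (1995) proof of the upper bound theorem. The comparison of two sample sizes is in the style of Clarkson and Shor (1989).

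**Lemma 8 (Reduction)** *Let $K\triangleq(4d)^7$. For $3\le k\le d$, put $q\triangleq\max\{1,\lfloor k/4\rfloor\}$ and $k'\triangleq\lfloor k/2\rfloor+q$, so that $2\le k'\le3k/4$. For every $s\ge\max\{\beta,d,t_0\}$,*
$$u_k^*(Ks)\le u_{k'}^*(s)+\frac\Lambda{2K},\qquad\text{where }\ \Lambda\triangleq u_k^*(s)+\frac{d\,t_0}s\,u_k(s)+\frac ds .$$

**Proof** Let $t\triangleq Ks$ and $j\triangleq\lceil k/2\rceil$. We bound the probability that $V(t_0)$ is good, some set $D$ of size $k$ is free at time $t$, and no set of size $k'$ is free at time $s$.

*Step 1: choosing an ascending half.* On this event $S(s)\ne\emptyset$, since otherwise $p=0$ would be a witness for every set. Let $b$ be the first point of $S(s)$, multiplied by $\pm1$ so that $\langle w,b\rangle>0$. Let $a\sim P$ be a further independent point, and define $H$ as in Lemma 7.

The vector $a-H(w)b$ is orthogonal to $w$, so it equals $\sum_i\lambda_iZ_i$. By general position no $\lambda_i$ vanishes. The witnesses for $D$ form a relatively open subset of a subspace on which no $Z_i$ with $i\in D$ vanishes identically. So we can choose a witness $p$ with $\langle p,Z_i\rangle\ne0$ for all $i\in D$. After possibly replacing $a$ by $-a$, there is a set $J\subseteq D$ of size $j$ with $\lambda_i\langle p,Z_i\rangle>0$ for all $i\in J$.

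There are at most $2d^k$ choices of $D$, $J$ and the sign of $a$. Fix one, and let $\mathcal B$ be the event that:

- $w\in C$ and $V(t_0)$ is good;
- $D$ has a witness $p$ at time $t$ with $\lambda_i\langle p,Z_i\rangle>0$ for all $i\in J$;
- for no $I\subseteq J$ with $|I|\ge j-q$ is $D\setminus I$ free at time $s$.

The third condition holds on our event because $|D\setminus I|\le k'$.

*Step 2: counting.* Let $T\triangleq S(t)\setminus S(s)$ and $E\triangleq\{Z_i:i\notin J\}^\perp$. Let $M$ be the number of unit vectors $w\in E$ that are orthogonal to a $j$-subset $T_w$ of $T$, and for which $\mathcal B$ holds when $T_w$ replaces $(Z_i)_{i\in J}$ and $T\setminus T_w$ replaces $T$. By Lemma 3,
$$\mathbf E_0M=\frac{2(t-s)^j}{j!}\,{\Pr}_0\{\mathcal B\}.\tag{3}$$

Consider the counted vectors that lie in one cell $\Omega$ of $S(s)$. They all have the same $b$. They satisfy the hypotheses of Lemma 7 with $r=j-q$ and
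$$R=R_\Omega\triangleq\Omega\cap x^\perp\cap\{Z_i:i\notin D\}^\perp .$$
If there are any such vectors, then $\Omega$ is good and $R_\Omega\neq\emptyset$. Also, $I\subseteq T_w$ implies $w\in\Omega\cap C\cap E\cap I^\perp$. Hence $M$ is at most the number of pairs $(\Omega,I)$ such that $\Omega$ is good, $R_\Omega\ne\emptyset$, $I\subseteq T$, $|I|<j-q$, and $\Omega\cap C$ meets $E\cap I^\perp$.

Apply Lemma 3 to the sets $I$ of size $j-l$, letting the new points replace $j-l$ of the $Z_i$ with $i\in J$. This gives
$$\mathbf E_0M\le\sum_{l=q+1}^j\frac{(t-s)^{j-l}}{(j-l)!}\,F_l .\tag{4}$$
Here, for a fixed $L\subseteq J$ of size $l$, $F_l$ is the expected number of good cells $\Omega$ of $S(s)$ such that $R_\Omega\ne\emptyset$ and $\Omega\cap C$ meets $E_L\triangleq\{Z_i:i\notin L\}^\perp$.

*Step 3: charging cells to corners.* Suppose first that $|S(s)\cup\Gamma|\ge l$. By Lemma 4, each of the cones $\Omega\cap C\cap E_L$ has a corner $w'$, and one corner belongs to at most $2^l$ of them.

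Delete from $S(s)\cup\Gamma$ the $l$ points orthogonal to $w'$, and use them as $(Z_i)_{i\in L}$. In the resulting configuration $w'$ lies in the ghost cone. The set $D$ is free for $w'$ at time $s$, since any point of $R_\Omega$ is a witness. If no deleted point came from $S(t_0)$, then $w'$ also lies in a good cell.

The process $S(s)\cup\Gamma$ has total intensity $s+\beta$, and each of its points comes from $S(t_0)$ with probability at most $t_0/s$. By Lemma 3 and (2), the expected number of these corners is at most
$$\frac{2W(s+\beta)^l}{l!}\left(u_k^*(s)+\frac{d\,t_0}s\,u_k(s)\right).$$

If instead $|S(s)\cup\Gamma|<l$, there are at most $2^l$ cells. Since $l\le d\le s$, this case has probability at most
$$l\,e^{-s-\beta}\,\frac{(s+\beta)^l}{l!}\le\frac{W(s+\beta)^l}{l!}\cdot\frac ds .$$
Altogether, $F_l\le2W\Lambda\,(2(s+\beta))^l/l!$.

We have $2(s+\beta)/(t-s)\le8/K$. So (3) and (4) give
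$$\frac{\Pr_0\{\mathcal B\}}W\le\Lambda\sum_{l=q+1}^j\binom jl\left(\frac8K\right)^l\le\Lambda\,2^j\left(\frac8K\right)^{q+1}.$$
Now sum over the $2d^k$ choices. As $j+1\le k\le7q$, the total is at most
$$\Lambda\left(\frac{8(2d)^7}K\right)^q\frac8K=\Lambda\,16^{-q}\,\frac8K\le\frac\Lambda{2K}. \qquad ■$$

Starting from $k=d$, at most $\log_{4/3}d$ applications of $k\mapsto k'$ lead to $k=2$. Each will cost a factor $3K$, so we define
$$G_d\triangleq(3K)^{\log_{4/3}d}=d^{O(\log d)} .$$

## 4. Coverage and Label Complexity Bounds

When $|D|=2$, the space $E\triangleq\{Z_i:i\notin D\}^\perp$ has dimension three. Each instance $z$ then defines a great circle on the unit sphere of $E$, and the problem becomes planar.

### 4.1 Coverage at Every Test Point

**Lemma 9 (Planar zone theorem; Chazelle et al., 1985; Edelsbrunner et al., 1986)** *In an arrangement of $n$ great circles in general position, the cells met by a further great circle have at most $c_0n$ vertices in total.*

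The theorem is usually stated for lines. To obtain this form, take one of the $n$ circles as the line at infinity, and apply the usual statement in both hemispheres. The chosen circle carries only $2(n-1)$ further vertices.

**Lemma 10** *For every $x$ and $t>0$, $\;u_2(t)\le c_0d^2(1+\beta)/t$.*

**Proof** Fix $D$ of size two. Let $n$ be the number of circles of $S(t)$ that meet $C$. A random circle meets $C$ only if $\Gamma=\emptyset$ or the intersection is an arc with two endpoints. By Lemma 3, the expected number of such endpoints is $2\beta W$. Hence
$$\mathbf E_0n\le t\,(e^{-\beta}+\beta W)\le t(1+\beta)W.\tag{5}$$

Count the crossings $w\in C$ of two circles of $S(t)$ such that $D$ is free when these two points are deleted from $S(t)$ and used as $(Z_i)_{i\in D}$. By Lemma 3 and (2), the expected count is $t^2W\Pr\{D\text{ is free at time }t\}$.

For each such $w$ we can choose a nonzero witness that lies on neither of the two circles. Then $w$ is a vertex of a cell met by $x^\perp$, in the arrangement of the $n$ circles that meet $C$. By Lemma 9 the count is at most $c_0n$. Apply (5) and sum over $D$. ■

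**Theorem 11 (Pointwise coverage)** *There is a constant $A_d=d^{O(\log d)}$ with the following property. Let $P$ be non-degenerate, $h_0$ any measurable classifier, $\beta\ge0$, and $h^*$ a $\beta$-perturbation of $h_0$. Then for every $x\in\mathbb R^d$ and $m\ge1$,*
$$\Pr\{x\in DIS_m\}\le\frac{A_d(1+\beta)}m .$$

**Proof** Use Lemma 8 with $t_0=0$ and $\mu=1$. Fix a finite horizon $\tau$, and let
$$U_k\triangleq\max\Big\{\beta+d,\ \sup_{0<t\le\tau}t\,u_k(t)\Big\}<\infty .$$
For $t\le K(\beta+d)$ we have $t\,u_k(t)\le KU_{k'}$. For larger $t\le\tau$, Lemma 8 gives $t\,u_k(t)\le KU_{k'}+U_k/2+d/2$. It follows that $U_k\le3KU_{k'}$, and so $U_d\le G_dU_2$. Since $\tau$ is arbitrary, Lemma 10 yields
$$t\,u_k(t)\le B\triangleq c_1d^2G_d(1+\beta)\qquad\text{for all }t>0\text{ and }k\le d,\tag{6}$$
where we take $c_1\ge1$.

Finally, $|S(m/2)|\le m$ with probability at least $1/2$, independently of the target and the instances. Disagreement sets shrink as examples are added, so $\Pr\{x\in DIS_m\}\le2u_d(m/2)\le4B/m$. ■

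**Corollary 12** *Under the conditions of Theorem 11, let $Q$ be any test distribution on $\mathbb R^d$, chosen independently of the perturbation and the sample. Then CSS makes no errors, and its rejection rate under $Q$ satisfies*
$$\mathbf E\,Q(DIS_m)\le\frac{A_d(1+\beta)}m .$$
*The same bound holds for the expected error under $Q$ of any consistent linear classifier. Moreover, $\mathbf E\,N_m\le1+A_d(1+\beta)(1+\ln m)$.*

**Proof** Integrate Theorem 11 over $x\sim Q$. A consistent classifier can err only on $DIS_m$. The last claim follows from $\mathbf E\,N_m\le1+\sum_{i=1}^{m-1}\mathbf E\,P(DIS_i)$. ■

### 4.2 Separating Exploration from Exploitation

The product $\beta\ln m$ in Corollary 12 cannot be improved in expectation (Theorem 16). It is, however, due to rare targets. We now show that once the version space lies in a good cell, the rate eventually stops depending on $\beta$.

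In this subsection $x\sim P$ is an independent random point, and $\mu\triangleq1/(1+\beta)$. Lemma 8 and (6) remain valid by averaging over $x$.

**Lemma 13** *If $t\ge\max\{2t_0,(1+\beta)^2\}$, then $u_2^*(t)\le c_2d^2/t$.*

**Proof** Fix $D$ of size two. Let $T\triangleq S(t)\setminus S(t_0)$ and $t'\triangleq t-t_0\ge t/2$.

If $V(t_0)$ is good, the number of $z\in T$ for which $z^\perp$ meets $V(t_0)$ is Poisson with mean at most $t\mu$. By a Chernoff bound, it exceeds $3t\mu$ with probability at most $e^{-t\mu}\le e^{-\sqrt t}\le1/t$. So it suffices to bound the probability of the event $\mathcal E$ that $V(t_0)$ is good, this number is at most $3t\mu$, and $D$ is free at time $t$.

We have $V(t_0)\subseteq C$ if $h_w$ agrees with $h_0$ on $\Gamma$ and no ghost hyperplane meets $V(t_0)$. When $V(t_0)$ is good, this has conditional probability at least $e^{-\beta\rho(h_w,h_0)-\beta\mu}$. As $\beta\mu\le1$,
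$$W\Pr\{\mathcal E\}\le e\,{\Pr}_0\{\mathcal E,\ V(t_0)\subseteq C\}.\tag{7}$$

Count the pairs $(w,x)$, where $w$ is a crossing of two circles of $T$ and $x$ is a third point of $T$, for which the event on the right of (7) holds. As before, the three points are deleted from $T$, and the first two serve as $(Z_i)_{i\in D}$. By Lemma 3, the expected count is $t'^3$ times the probability on the right of (7).

For each counted pair, choose a witness that lies on neither of the two circles through $w$. It lies on a side, along the circle of $x$, of one of the four faces at $w$ in the arrangement of $S(t)$. This face is contained in $V(t_0)\subseteq C$, and it has at most $F\triangleq3t\mu+3$ sides along circles of $T$.

By Lemma 19 in Appendix A, the count is therefore at most $c_3(X+nF)$. Here $X$ is the number of crossings of circles of $T$ inside $C$, and $n$ is the number of these circles that meet $C$. We have $\mathbf E_0X=t'^2W$, and $\mathbf E_0n\le t'(1+\beta)W$ by (5). Since $(1+\beta)F\le6t$, the expected count is $O(t^2W)$. Thus $\Pr\{\mathcal E\}=O(1/t)$, and we sum over $D$. ■

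**Theorem 14 (Additive label complexity)** *There is a constant $A'_d=d^{O(\log d)}$ such that, under the conditions of Theorem 11, for every $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$N_m\le\frac{A'_d}\delta\left((1+\beta)\ln\frac{2+\beta}\delta+\ln m\right).$$

**Proof** Let $B$ be as in (6), and set $t_0\triangleq4B/(\mu\delta)$. The expectation of $P\{z:z^\perp\text{ meets }V(t_0)\}$ is $u_d(t_0)\le B/t_0$. By Markov's inequality, $V(t_0)$ is good with probability at least $1-\delta/4$.

Put $y_k(t)\triangleq t\,u_k^*(t)$, so that $y_k\le B$ by (6). For $s\ge Bt_0$, Lemma 13 gives $y_2(s)\le c_2d^2$, where we take $c_2\ge1$. For the same $s$, Lemma 8 and (6) give
$$y_k(Ks)\le Ky_{k'}(s)+\tfrac12\,y_k(s)+d .$$

Suppose that $y_{k'}\le U$ on $[s',\infty)$, where $U\ge1$ and $s'\ge Bt_0$. Iterate the last inequality $r\triangleq\lceil\log_2B\rceil$ times. For $t\ge K^rs'$ this gives
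$$y_k(t)\le2KU+2d+2^{-r}B\le3KU .$$
Passing from $k=2$ up to $k=d$, we obtain
$$u_d^*(t)\le\frac{c_2d^2G_d}t\qquad\text{for }t\ge t_1\triangleq Bt_0K^{r\log_{4/3}d}.$$
This bound no longer involves $\beta$. Also, $\ln t_1\le\mathrm{polylog}(2d)\cdot\ln\frac{2+\beta}\delta$.

Let $t_2\triangleq4m/\delta$. The $m$th example arrives by time $t_2$ with probability at least $1-\delta/4$. Consider the number of requests up to time $t_2$, multiplied by the indicator that $V(t_0)$ is good. Its expectation is at most
$$\int_0^{t_1}\min\Big\{1,\frac Bt\Big\}\,dt+\int_{t_1}^{\max\{t_1,t_2\}}u_d^*(t)\,dt\le B(1+\ln t_1)+c_2d^2G_d\ln t_2 .$$
Markov's inequality at level $\delta/2$ and a union bound complete the proof. ■

**Corollary 15** *Let $P$ be non-degenerate, $h_0\in\mathcal H$ and $\sigma\in(0,1]$. Let $h^*$ be a $\beta$-perturbation of $h_0$ with $\beta=\frac{4d}\sigma\ln\frac e\sigma$. Then $\mathbf E\,\rho(h^*,h_0)\le\sigma$, and at any fixed confidence CAL reaches error $\varepsilon$ with*
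$$d^{O(\log d)}\left(\frac1\sigma\log^2\frac e\sigma+\log\frac1\varepsilon\right)$$
*label requests.*

**Proof** Combine Lemma 5, Theorem 14 and (1). ■

## 5. Lower Bounds on Coverage and Label Complexity

We test these bounds on the circle example of Dasgupta (2005). Call an algorithm an *$\varepsilon$-learner* if, for every linear target, it halts and has error at most $\varepsilon$ with probability at least $7/8$. It may know $P$, $h_0$ and $\beta$, and it may query any point in the support of $P$. Let $N$ be its number of queries.

**Theorem 16 (Lower bounds)** *Let $P$ be uniform on a circle in $\mathbb R^2$, let $h_0\equiv-1$, and let $h^*$ be a $\beta$-perturbation of $h_0$ with $\beta\ge1$.*

*(i) For $m\ge\beta$, $\;\mathbf E\,P(DIS_m)\ge\beta/(4em)$.*

*(ii) If $\varepsilon<1/(2\beta)$, every $\varepsilon$-learner has $\mathbf E\,N\ge\frac\beta{8e}\ln\frac1{2\beta\varepsilon}$.*

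*(iii) If $\delta\le1/11$ and $\varepsilon\le\delta/\beta$, then for every $\varepsilon$-learner, with probability at least $\delta$,*
$$N\ge\max\left\{\frac\beta{16e\delta},\ \log_2\frac1{\beta\varepsilon}-4\right\}.$$

**Proof** The positive class is a uniformly positioned arc. Its mass $g$ has density $\beta e^{-\beta g}/(1-e^{-\beta})$ on $(0,1)$. This density is at most $2\beta$ everywhere, and at least $\beta/e$ on $(0,1/\beta)$.

For (i), $g\le1/(2m)$ with probability at least $\beta/(2em)$. In that case the sample is entirely negative with probability at least $1/2$. Every other point of the circle then lies in $DIS_m$.

Next fix $g>2\varepsilon$ and let $n\triangleq\lfloor1/(4g)\rfloor$. Run the learner on $h^*$ and on $h_0$ with the same randomness. The first $n$ queries of the second run hit the arc with probability at most $1/4$. If they miss it and the first run halts within $n$ queries, the two runs have the same output. That output has error greater than $\varepsilon$ for one of the two targets. Hence
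$$\Pr\{N>1/(4g)\mid g\}\ge1-\tfrac14-\tfrac18-\tfrac18=\tfrac12 .\tag{8}$$
Integrating over $2\varepsilon<g<1/\beta$ gives (ii).

The event $2\varepsilon<g\le4e\delta/\beta$ has probability at least $2\delta$, so (8) also gives the first term in (iii). For the second, fix the learner's randomness. It has at most $2^n$ possible outputs within $n$ queries. Each output can have error at most $\varepsilon$ only when $g$ lies in an interval of length $2\varepsilon$. Thus $\Pr\{N\le n\}\le1/8+2^n\cdot4\beta\varepsilon$, which is at most $3/8$ for $n\le\log_2\frac1{\beta\varepsilon}-4$. ■

So, already for $d=2$, both bounds of Corollary 12 have the right order for large $m$. Theorem 14 is optimal over all learners, up to the logarithm in its first term.

No other perturbation of size $\sigma$ could remove the factor $1/\sigma$ for CAL. If the positive arc has mass at most $\sigma$, then with probability at least $1/2$ CAL requests all of the first $\lfloor1/(2\sigma)\rfloor$ labels.

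**Remark 17** The constant $A_d$ cannot be linear in $d$. Let $x=(\xi,\xi^2,\dots,\xi^d)$ with $\xi$ uniform on $[0,1]$, and take $\beta=0$ and $m=d(d-1)$. The target changes sign at $d$ uniform points. The sample separates every two consecutive ones with probability
$$\binom{m+1}d\Big/\binom{m+d}d\le\left(1-\frac{d-1}{d^2}\right)^d<\frac23 .$$
Otherwise the labels have at most $d-2$ sign changes, and every new point of the curve is rejected. Hence $A_d\ge d(d-1)/3$.

## 6. Relation to Existing Label Complexity Measures

Let $\Delta(r)$ be the mass of the set of points on which two hypotheses within distance $r$ of $h^*$ disagree. The *disagreement coefficient* (Hanneke, 2007) is $\theta(\varepsilon)\triangleq\sup_{r>\varepsilon}\Delta(r)/r$. The *version space compression set size* $\hat n$ is the size of a smallest subset of $S_m$ that induces the same version space.

**Corollary 18** *Under the conditions of Theorem 11, for $m\ge2$ and $\varepsilon\in(0,1)$,*
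$$\mathbf E\,\hat n\le2A_d(1+\beta),\qquad\mathbf E\,\theta(\varepsilon)\le2+16A_d(1+\beta)\log_2\frac1\varepsilon .$$

**Proof** In general position, the version space is determined by the examples that define facets of its cone. Each of these lies in the disagreement set of the other $m-1$ examples. So Theorem 11 gives $\mathbf E\,\hat n\le mA_d(1+\beta)/(m-1)$.

For the second bound we argue as in El-Yaniv and Wiener (2012, Lemma 36), where the argument is credited to Hanneke. A hypothesis within distance $r$ of $h^*$ survives $m$ examples with probability at least $(1-r)^m$. Hence $(1-r)^m\,\mathbf E\,\Delta(r)\le\mathbf E\,P(DIS_m)$. For $r\le1/2$ and $m=\lfloor1/r\rfloor$, this gives $\mathbf E\,\Delta(r)\le8A_d(1+\beta)r$. Finally,
$$\theta(\varepsilon)\le2+2\sum_{i\ge1:\ 2^{-i}>\varepsilon}2^i\Delta(2^{-i}). \qquad ■$$

In particular, the expected compression set size is bounded independently of the sample size and of the distribution.

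## 7. Concluding Remarks

Under any non-degenerate distribution, a small random change of a linear target restores exponential speedup. It also gives a fast rejection rate under every fixed test distribution. The distinction between exploration and exploitation drawn by El-Yaniv and Wiener (2012) then takes a quantitative form. In fixed dimension and at fixed confidence, exploration costs $\tilde O(1/\sigma)$ labels, exploitation costs $O(\log(1/\varepsilon))$ labels, and the two costs add.

Our guarantees are probabilistic in the perturbation, which depends on $P$, and they do not cover distributions with atoms. The main gap is the dependence on the dimension. We have shown that the best $A_d$ lies between $d(d-1)/3$ and $d^{O(\log d)}$, and we have not been able to decide whether it is polynomial. The loss comes from the union bound over free sets in Lemma 8, which is paid in each of the $O(\log d)$ steps.

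## Appendix A.

The following estimate uses the crossing number method of Székely (1997), which Dey and Pach (1998) applied to faces of arrangements.

**Lemma 19** *Let $U$ be the intersection of the two-dimensional sphere with an open convex cone. Suppose that $n$ great circles in general position meet $U$ and have $X$ crossings in $U$. Consider disjoint open convex polygons in $U$, none of which is met by a circle. For such a polygon $G$, let $f(G)\le F$ be the number of its sides that run along the circles within $U$. Let $v(G)$ be the number of its corners that are among the $X$ crossings. Then*
$$\sum_Gv(G)f(G)\le c_3(X+nF).$$

**Proof** Since $\sum_Gv(G)\le4X$, the polygons with $f(G)<32$ contribute at most $128X$.

For $g\ge32$, let $M_g$ be the number of polygons with $f(G)\ge g$, and place a node inside each. Along each side of each circle, join the nodes of consecutive such polygons that have a side there. Draw each edge from one node to the circle, alongside the circle, and into the next node. This gives at least $gM_g-2n$ edges. They cross only near the $X$ crossings, at most four times near each.

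No two nodes are joined by three edges. Otherwise two disjoint polygons would both touch all three sides of a triangle from within, and adding a node outside the triangle would give a planar drawing of $K_{3,3}$.

The crossing lemma (Ajtai et al., 1982) states, in its standard form, that a simple graph with $M$ nodes and $Y\ge4M$ edges has at least $Y^3/(64M^2)$ crossings in any drawing. Therefore
$$\tfrac12(gM_g-2n)\le4M_g+(256XM_g^2)^{1/3},$$
and so $M_g=O(X/g^3+n/g)$.

As $v(G)\le f(G)$, the polygons with $g\le f(G)<2g$ contribute $O(X/g+ng)$. Summing over the powers of two $g$ between $32$ and $F$ completes the proof. ■
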